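\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Upward compatibility and convexity\\ in parameterizations for binary data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\small
The log-mean linear parameterization is upward compatible and turns marginal independence into linear constraints, but its parameter space is not convex. We determine how far this can be remedied, for strictly positive distributions and twice continuously differentiable parameterizations. With four or more binary variables, if the parameter space of an upward compatible parameterization is a finite union of convex sets, then every interaction except the highest is an affine function of the probabilities. No graphical model of marginal independence, other than the saturated one, can then be specified by linear constraints. The number four is sharp: for three variables we construct an upward compatible parameterization with a convex parameter space in which all these models are obtained by setting interactions to zero.
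\end{abstract}

\section{Introduction}

A parameterization of a joint distribution is upward compatible if the interaction attached to a set of variables depends only on their marginal distribution. Two further properties are desirable when such interactions are modelled. One is that marginal independence should correspond to linear constraints. The other is that the parameter space should be convex, so that averages of estimates, posterior means and interpolated regression values still describe distributions. For Gaussian variables the covariance matrix has all three properties. For binary variables, the M\"obius parameterization of \citet{DR} is upward compatible and has a convex range, but independence is a non-linear constraint on it. \citet{RLL} introduced the log-mean linear parameterization, which makes the constraints linear while retaining upward compatibility and an explicit inverse. As a remaining difficulty they pointed to the complicated shape of its parameter space, and observed that other marginal parameterizations share it.

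In this paper we show that the difficulty cannot be removed by any smooth choice of link functions and measures of association. For $p\ge4$ variables, upward compatibility and convexity force all interactions of order less than $p$ to be affine functions of the M\"obius parameter. The same holds if the parameter space is only required to be a finite union of convex sets. Hence the three properties are incompatible. We also show that they are compatible for $p=3$, by an explicit construction, so that the threshold is exact. Finally, for a large class of graphs, we show that convexity remains out of reach even if only one graphical model is to be parameterized.

Earlier results on these parameter spaces mainly concern variation independence, that is, whether the space is a product of intervals. \citet{BR} characterized this property among hierarchical and complete marginal log-linear parameterizations, and \citet{LMB} and \citet{ER} studied it for graphical models; see \citet{RB} for a review. These results concern one family of functions, and failure to be a product does not exclude convexity, as the M\"obius parameter shows. Our obstruction applies to arbitrary smooth upward compatible interactions and to a much weaker requirement on their range. Convexity of the range has recently been studied by \citet{AH} for a family of spectral transformations of correlation matrices.

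The closest precedents in spirit are in opinion pooling. \citet{McC} characterized linear pooling by a marginalization property, and \citet{GW} showed how restrictive it is to require that pooling preserve independence. Averaging in a convex, upward compatible parameterization is a pooling rule. However, McConway's property refers to every coarsening of the sample space, so that the pooled probability of an event depends only on the probabilities given to that event. Here we may only discard whole variables, and the proof rests instead on the curvature of the boundary of the parameter space.

\section{Preliminaries}

\subsection{Parameterizations for binary data}

Let $V=\{1,\dots,p\}$ and let $\Pi$ be the set of strictly positive distributions of a vector $X_V$ with values in $\{0,1\}^V$. The M\"obius parameter has entries $\mu_D=\mathrm{pr}(X_D=1_D)$, $D\subseteq V$. It is convenient to work also with the signs $S_i=2X_i-1$. For a cell $s\in\{-1,1\}^V$ put $\chi_D(s)=\prod_{i\in D}s_i$, and let $m_D=E\{\chi_D(S)\}$. The probability of the cell $s$ is
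\begin{equation}\label{eq:cell}
P(s)=2^{-p}\sum_{D\subseteq V}m_D\,\chi_D(s).
\end{equation}
The vectors $(m_E)_{E\subseteq D}$ and $(\mu_E)_{E\subseteq D}$ are affine functions of each other, and either one determines the marginal table of $X_D$. We write $m_i$ and $m_{ij}$ for $m_{\{i\}}$ and $m_{\{i,j\}}$, and similarly for other parameters.

The log-mean linear interactions are $\gamma_D=\sum_{E\subseteq D}(-1)^{|D\setminus E|}\log\mu_E$. The multivariate logistic interaction $\eta_D$ of \citet{GM} is the highest order log-linear interaction in the margin $D$. In particular, $\eta_V=\sum_s\chi_V(s)\log P(s)$. When all other moments are fixed, $m_V$ varies in an open interval, on which $\eta_V$ increases from $-\infty$ to $+\infty$ with positive derivative.

For $1\le k\le p$, let $K_k$ be the range of $m=(m_D)_{1\le|D|\le k}$ over $\Pi$. This is the interior of a polytope. It is contained in the open convex set $\Lambda_k$ of vectors $m$ for which all marginal tables of at most $k$ variables are positive, whether or not they come from a joint distribution.

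\subsection{Bidirected graph models}

Let $\G$ be a bidirected graph with node set $V$. The model $B(\G)$ consists of the distributions in $\Pi$ under which, for every $D\subseteq V$, the subvectors indexed by the connected components of the subgraph induced by $D$ are mutually independent \citep{Ric}. It is the saturated model exactly when $\G$ is complete.

Within $B(\G)$, the entries $\mu_D$ with $D$ connected determine the distribution, the other entries being products of these \citep{DR}. A distribution in $\Pi$ belongs to $B(\G)$ if and only if $\eta_D=0$ for every disconnected set $D$ \citep{LMB}. The same is true with $\gamma$ in place of $\eta$ \citep{RLL}.

\section{Upward compatible parameters with a convex range}\label{sec:main}

Marginal models often specify only the interactions of low order, so we allow for this in the definition.

\begin{definition}\label{def:uc}
An upward compatible parameter of order $k$ is a vector $\theta=(\theta_D)_{1\le|D|\le k}$ in which each $\theta_D$ is a twice continuously differentiable function of $(\mu_E)_{E\subseteq D}$, defined for all positive tables of $X_D$, with $\partial\theta_D/\partial\mu_D\ne0$ everywhere. Its range $\Theta$ over $\Pi$ is its parameter space. If $k=p$ we call $\theta$ an upward compatible parameterization.
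\end{definition}

Different sets $D$ may use unrelated functions, and no symmetry under relabelling of the states is required. The Jacobian of $m\mapsto\theta$ is triangular, so the condition on derivatives says just that it is non-singular. For fixed lower order moments, $m_D$ ranges over an interval on which $\theta_D$ is strictly monotone. By induction on $|D|$, therefore, $m_D$ is a function of $(\theta_E)_{E\subseteq D}$, and $\theta$ is a diffeomorphism of $\Lambda_k$ onto an open set. Examples are $\mu$, $\gamma$, $\eta$ and the dependence ratios of \citet{ESM}.

The following theorem is our main result; its proof is in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:rigid}
Let $p\ge4$ and $2\le k\le p-1$. For an upward compatible parameter $\theta$ of order $k$, with parameter space $\Theta$, the following are equivalent:
\begin{itemize}
\item[(i)] $\Theta$ is convex;
\item[(ii)] $\Theta$ is a finite union of convex sets;
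\item[(iii)] every $\theta_D$ is an affine function of $(\mu_E)_{E\subseteq D}$.
\end{itemize}
\end{theorem}

Discarding variables or higher order interactions amounts to a coordinate projection of $\Theta$, and this preserves (i) and (ii). Thus, if a full upward compatible parameterization of $p\ge4$ variables satisfies (ii), then all its entries other than $\theta_V$ are affine in $\mu$. Condition (ii) includes every set that can be described by finitely many linear inequalities, combined by unions and intersections.

The restrictions on $p$ and $k$ cannot be relaxed, because in every other case (i) can hold without (iii). For $k=1$ any link functions give a product of intervals. For $k=p$ one may replace $m_V$ by $\eta_V$, which gives the parameter space $K_{p-1}\times\R$. The remaining case is $p=3$, $k=2$, and is covered by Theorem~\ref{thm:three} below.

The idea of the proof is that convexity allows the image of a facet of $K_k$ to bend in only one direction. From four variables onwards, the same two marginal tables can occur on two facets that bound their highest moments from opposite sides. By upward compatibility the two facets then receive opposite curvatures along a suitable line, and both curvatures must vanish.

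\section{Convexity and marginal independence}\label{sec:indep}

Independence of two variables is a curved condition on $\mu$. Theorem~\ref{thm:rigid} therefore has the following consequence, in which nothing is assumed about the interactions of order three or more; see Appendix~\ref{app:proofs}.

\begin{corollary}\label{cor:imp}
Let $p\ge4$, and let $\theta$ be a parameterization of $\Pi$ whose entries include an upward compatible parameter of order two. If $B(\G)$ is specified by linear equations in $\theta$ for at least one graph $\G$ that is not complete, then the parameter space of $\theta$ is not a finite union of convex sets.
\end{corollary}

For three variables the situation is different. Let $F(t)=\sin(\pi t/2)$. Given $N>0$, define functions $\alpha$, $r$ and $h$ on $(-1,1)$ by $h(0)=0$ and
\begin{equation}\label{eq:links}
\alpha(a)=\frac{N}{(1-a^2)^4},\qquad
r(a)=\exp\Big(\int_0^a\alpha\Big),\qquad
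h'(a)=\exp\Big(N\int_0^a\alpha^2\Big).
\end{equation}
The next result is proved in Appendix~\ref{app:three}.

\begin{theorem}\label{thm:three}
Let $p=3$. For all sufficiently large $N$, the upward compatible parameterization
\begin{equation}\label{eq:three}
\theta_i=h(m_i),\qquad
\theta_{ij}=r(m_i)\,r(m_j)\{F(m_{ij})-F(m_im_j)\},\qquad
\theta_{123}=\eta_{123}
\end{equation}
has a convex parameter space. For every graph $\G$, a distribution belongs to $B(\G)$ if and only if $\theta_D=0$ for every set $D$ that is disconnected in $\G$.
\end{theorem}

For $p\le2$ the range of $\eta$ is a whole Euclidean space. Together with the two preceding results, this gives the exact threshold.

\begin{corollary}\label{cor:iff}
An upward compatible parameterization of $p$ binary variables with a convex parameter space, in which every bidirected graph model is specified by linear constraints, exists if and only if $p\le3$.
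\end{corollary}

One might try to avoid Corollary~\ref{cor:imp} by giving up the saturated model and designing interactions for a single graph. In general this does not help; the proof is in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:graph}
Suppose that some connected component of $\G$ is not complete and contains four mutually adjacent nodes. For each connected set $D$, let $\theta_D$ be a twice continuously differentiable function of $(\mu_E: E\subseteq D,\ E\text{ connected})$, defined on the values that this vector takes in $B(\G)$, with $\partial\theta_D/\partial\mu_D\neq0$ everywhere. Then the range of $(\theta_D: D\text{ connected})$ over $B(\G)$ is not a finite union of convex sets.
\end{theorem}

\section{Application}

Consider a marginal regression in which $\theta$ is an affine function of a covariate $t$. If $\Theta$ is not convex, the coefficients can be chosen so that the model is valid at $t=0$ and $t=1$ but describes no distribution at some intermediate value.

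For the usual links this is easy to see. With the log-mean linear link and two responses, let $(\mu_1,\mu_2,\mu_{12})$ be $(0.4,0.4,0.01)$ at $t=0$ and $(0.9,0.9,0.81)$ at $t=1$. At $t=1/2$ one obtains the geometric means $(0.6,0.6,0.09)$, so that $\mathrm{pr}(X_1=X_2=0)=-0.11$. With the multivariate logistic link and three responses of mean $1/2$, let the odds ratios of the pairs $12$, $13$, $23$ be $(256,1,1)$ at $t=0$ and $(1,256,1)$ at $t=1$. At $t=1/2$ one obtains $m_{12}=m_{13}=3/5$ and $m_{23}=0$, so that $\mathrm{pr}(X_2=X_3\ne X_1)=-1/20$.

Theorem~\ref{thm:rigid} shows that, with four responses, a logit, probit or logarithmic link for a single mean already makes such examples unavoidable. This is so for odds ratios, for correlations, for tetrachoric correlations and for every other measure of pairwise association allowed by Definition~\ref{def:uc}. One can protect a model by confining $\theta$ to a convex set of valid values, as the multivariate probit model does with positive definite latent correlation matrices. By the theorem, neither one such restricted model nor any finite collection of them, on a common non-affine scale, can reach all attainable means and pairwise associations.

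\section{Discussion}

For four or more variables, the M\"obius and log-mean linear parameterizations represent the two sides of a choice that cannot be avoided. Under upward compatibility, a convex parameter space determines the former up to an affine map and the choice of the highest interaction, whereas linear independence constraints exclude any finite decomposition into convex sets.

The parameterization (\ref{eq:three}) serves to locate the threshold. Its links are very steep, and we do not propose it for data analysis.

Some questions remain open. If every component of $\G$ is complete or has three nodes, then $B(\G)$ has an upward compatible parameterization with a convex range: use $\mu$ on the complete components and (\ref{eq:three}) on the others. Graphs covered neither by this remark nor by Theorem~\ref{thm:graph}, such as the chain on four nodes, are not settled here. Nor have we treated variables with more than two levels, or interactions that are not smooth.

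\appendix
\section*{Appendices}

\section{Proofs of technical results}\label{app:proofs}

Three lemmas lead to Theorem~\ref{thm:rigid}. The first is an elementary fact about convex sets.

\begin{lemma}\label{lem:curv}
Let $\Theta\subseteq\R^n$ be a finite union of convex sets. Suppose that near a point $\theta^\circ$ it coincides with $\{\phi>0\}$, where $\phi$ is twice continuously differentiable, $\phi(\theta^\circ)=0$ and $\nabla\phi(\theta^\circ)\neq0$. Then the Hessian of $\phi$ at $\theta^\circ$ is negative semidefinite on the hyperplane orthogonal to $\nabla\phi(\theta^\circ)$.
\end{lemma}

\begin{proof}
Suppose that the Hessian is positive on a vector $w$ of that hyperplane, and consider the plane of points $\theta^\circ+aw+b\nabla\phi(\theta^\circ)$. By the implicit function theorem, $\Theta$ meets this plane locally in a set $\{b>g(a)\}$ with $g''(0)<0$, so that $g$ is strictly concave near zero. Take any number of distinct small values $a_1,\dots,a_M$. For small $\varepsilon>0$ the points with coordinates $(a_i,g(a_i)+\varepsilon)$ lie in $\Theta$, and the midpoint of any two does not. Hence at least $M$ convex sets are needed, for every $M$.
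\end{proof}

Call $m^\circ$ a \emph{facet point} of $K_k$, with equation $L(m)=f_\emptyset+\sum_{1\le|D|\le k}f_Dm_D$, if $L$ is not constant, $L(m^\circ)=0$, and $K_k$ coincides with $\{L>0\}$ near $m^\circ$. A vector $v$ is \emph{tangent} there if $\sum_{1\le|D|\le k} f_Dv_D=0$. We need two families of facets. The first for $p=3$, and the second, correspond to the classical triangle and pentagonal inequalities; see \citet{DL}.

\begin{lemma}\label{lem:facets}
The moments of a distribution $P$ form a facet point of $K_k$ in each of the following cases.
\begin{itemize}
\item[(a)] $k=p-1\ge2$, and $P$ vanishes at exactly two cells $x,y$, with $\chi_V(x)=-\chi_V(y)$. The equation has coefficients $f_D=\{\chi_D(x)+\chi_D(y)\}/2$.
\item[(b)] $p=4$, $k=2$, and for some $\sigma\in\{-1,1\}^4$ the support of $P$ is the set of cells where $T=\sum_i\sigma_is_i$ equals $0$ or $-2$. The equation is $L=2+\sum_i\sigma_im_i+\sum_{i<j}\sigma_i\sigma_jm_{ij}$.
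\end{itemize}
\end{lemma}

\begin{proof}
(a) Eliminate $m_V$ from the inequalities $P(s)>0$ in (\ref{eq:cell}). This shows that $K_{p-1}$ is defined by the inequalities
\begin{equation}\label{eq:pairs}
P(s)+P(s')>0\qquad\text{whenever }\chi_V(s)=-\chi_V(s'),
\end{equation}
whose left sides do not involve $m_V$. At the given point only the one for $\{x,y\}$ fails to be strict.

(b) Since $T$ is even, $T(T+2)/2\ge0$, and its expectation is $L$. In the coding $(1+\sigma_is_i)/2$, it vanishes at the ten cells with exactly one or two ones. The vectors of first and second moments of these cells are linearly independent in that coding, because each cell with two ones has a non-zero second moment that no other has. They therefore span a facet of the ten-dimensional polytope, and the moments of $P$ lie in its relative interior.
\end{proof}

Let $\theta$ be an upward compatible parameter of order $k$, let $J$ be the Jacobian of $m\mapsto\theta$ at $m$, and define the symmetric bilinear forms
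\[
Q_D(u,v)=\sum_{E,E'}\frac{\partial^2m_D}{\partial\theta_E\,\partial\theta_{E'}}\,(Ju)_E\,(Jv)_{E'}.
\]
They are continuous in $m$. Since $\theta$ and its inverse are triangular, \emph{$Q_D$ depends only on the entries of $m$, $u$ and $v$ indexed by subsets of $D$}. We call this property locality. As $\Theta$ is connected, $\theta$ is affine if all the $Q_D$ vanish identically.

Suppose now that $\Theta$ is a finite union of convex sets. Consider a facet point such that $\theta$ extends to a diffeomorphism of an open set containing both $K_k$ and that point; any facet point in $\Lambda_k$ will do. Lemma~\ref{lem:curv}, applied to $\phi=L\circ\theta^{-1}$, gives
\begin{equation}\label{eq:curv}
Q_L(v,v):=\sum_{1\le |D|\le k}f_DQ_D(v,v)\le0\qquad\text{for every tangent }v.
\end{equation}
We denote by $e_D$ the unit vector of the coordinate $m_D$.

\begin{lemma}\label{lem:top}
Let $(p,k)=(4,2)$ or $k=p-1\ge3$, and let $\Theta$ be a finite union of convex sets. Then $\partial\theta_D/\partial m_D$ is constant for every $D$ with $|D|=k$.
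\end{lemma}

\begin{proof}
Fix $D$, a positive table for $X_D$, and a non-empty set $E\subseteq D$. We first construct sets $D'$ and $D''$ of size $k$, with $D,D',D''$ distinct and $E\not\subseteq D'$, together with two facet points in $\Lambda_k$. Both points will have the given $D$-margin, they will have the same $D'$-margin, and the coefficients $f$ and $\tilde f$ of their equations will satisfy
\begin{equation}\label{eq:opposite}
f_D=f_{D'}=f_{D''}=1,\qquad \tilde f_D=\tilde f_{D'}=-1.
\end{equation}

\emph{The case $k=p-1\ge3$.} Relabel the variables so that $D=V\setminus\{2\}$ and $1\in E$. Put $D'=V\setminus\{1\}$, $D''=V\setminus\{3\}$ and $R=\{4,\dots,p\}$. Extend the given table to a distribution $P^*$ by setting $S_2=-S_1$ when $S_1=S_3$, and letting $S_2$ be a fair sign otherwise. Then $P^*$ vanishes exactly where $s_1=s_2=s_3$. For $z\in\{-1,1\}^R$ and small $\varepsilon>0$, the distribution
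\[
P_z(s)=P^*(s)+\varepsilon\,s_1s_2\,1(s_R\ne z)
\]
vanishes exactly at $(1,1,1,z)$ and $(-1,-1,-1,z)$, and has the same margins on $D$ and $D'$ as $P^*$. Its margins of order $p-1$ are positive, because the two cells differ in more than one coordinate. By Lemma~\ref{lem:facets}(a) it gives a facet point whose coefficients at $D$, $D'$ and $D''$ all equal $\chi_R(z)$. Since $R\ne\emptyset$, both signs occur.

\emph{The case $(p,k)=(4,2)$.} Take $D=\{1,2\}$, $D'=\{3,4\}$ and $D''=\{1,3\}$. Let $a(s_1,s_2)$ be the given table, choose $\varepsilon>0$ smaller than all its entries, and put $b(s_3,s_4)=a(-s_3,-s_4)-\varepsilon s_3$. Let $\sigma$ be either $(1,1,1,1)$ or $(1,-1,1,-1)$, and put $U=\sigma_1S_1+\sigma_2S_2$ and $W=\sigma_3S_3+\sigma_4S_4$. If $U$ takes the values $2,0,-2$ with probabilities $a_+,a_0,a_-$ under $a$, then $W$ takes them with probabilities $a_--\varepsilon,\ a_0,\ a_++\varepsilon$ under $b$. Couple $U$ and $W$ as follows:
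\[
\begin{array}{c|ccccc}
(U,W)&(2,-2)&(0,0)&(-2,2)&(0,-2)&(-2,0)\\ \hline
\text{probability}&a_+&a_0-\varepsilon&a_--\varepsilon&\varepsilon&\varepsilon
\end{array}
\]
Given $(U,W)$, draw $(S_1,S_2)$ and $(S_3,S_4)$ independently from their conditional distributions under $a$ and $b$. The result has margins $a$ and $b$, has the support required in Lemma~\ref{lem:facets}(b), and has positive bivariate tables. The two choices of $\sigma$ give (\ref{eq:opposite}).

In either case, $v=e_D-e_{D'}$ is tangent at both points. By locality, the left side of (\ref{eq:curv}) equals $Q_D(e_D,e_D)+Q_{D'}(e_{D'},e_{D'})$ at the first point and minus the same number at the second. Hence it is zero. A semidefinite form that vanishes at $(v,v)$ vanishes at $(v,u)$ for all $u$, so at the first point $Q_L(v,u)=0$ for every tangent $u$. Take $u=e_E-f_Ee_{D''}$. By locality, and because $E\not\subseteq D'$,
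\[
0=Q_L(v,u)=Q_D(e_D,e_E)-Q_{D'}(e_{D'},e_E)=Q_D(e_D,e_E).
\]
The set $E$ and the table of $X_D$ were arbitrary, so $Q_D(e_D,\cdot)$ vanishes identically. Since $|D|=k$, the vector $Je_D$ is a non-zero multiple of the unit vector of $\theta_D$. Thus $\partial m_D/\partial\theta_D$ has zero gradient on a connected domain. It is therefore constant, and so is its reciprocal $\partial\theta_D/\partial m_D$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:rigid}}

The implications (iii)$\Rightarrow$(i)$\Rightarrow$(ii) are immediate. We assume (ii) and prove (iii) by induction on $k$, recalling that (ii) is inherited by subsets of the variables and by lower orders.

Apply Lemma~\ref{lem:top} to sets of four variables if $k=2$, and to sets of $k+1$ variables otherwise. For $|D|=k$ it gives $\theta_D=c_Dm_D+b_D$, where $c_D\ne0$ is constant and $b_D$ is a twice continuously differentiable function of the lower order moments of $X_D$. This formula extends $\theta$ from $K_k$ to a diffeomorphism of $K_{k-1}\times\R^{\binom pk}$. It also shows that none of the forms $Q_E(u,v)$ depends on the entries of order $k$ of $m$, $u$ or $v$.

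From now on we restrict attention to an arbitrary set of $k+1$ variables, so that Lemma~\ref{lem:facets}(a) is available. Consider a facet point whose lower order moments lie in $K_{k-1}$ and whose equation has a non-zero coefficient of order $k$. Any vector can be made tangent there by changing an entry of order $k$. Hence (\ref{eq:curv}) becomes
\begin{equation}\label{eq:all}
\sum_Df_DQ_D(v,v)\le0\qquad\text{for every }v.
\end{equation}

\emph{The case $k=2$.} There are three variables. Let $(m_1,m_2,m_3)\in(-1,1)^3$ and $x\in\{-1,1\}^3$. A distribution with these means that vanishes exactly at $x$ and $-x$ exists if
\begin{equation}\label{eq:hull}
|x_1m_1+x_2m_2+x_3m_3|<1,
\end{equation}
because this condition describes the interior of the convex hull of the other six vertices of the cube. The corresponding equation has $f_i=0$ and $f_{ij}=x_ix_j$. Write $q_j(m_1,m_j)=Q_{1j}(e_1,e_1)$ for $j=2,3$. Under (\ref{eq:hull}), inequality (\ref{eq:all}) with $v=e_1$ reads
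\[
x_1x_2\,q_2(m_1,m_2)+x_1x_3\,q_3(m_1,m_3)\le0.
\]
If $|m_2-m_3|<1-|m_1|$ we may use both $x=(1,1,-1)$ and $x=(-1,1,-1)$, and obtain $q_2(m_1,m_2)=q_3(m_1,m_3)$. For fixed $m_1$, the functions $q_2$ and $q_3$ are thus locally constant on $(-1,1)$, hence constant, and they are equal. At $m_2=m_3=0$ we may use $x=(\pm1,1,1)$, which gives $q_2+q_3=0$. So both vanish. By symmetry, $Q_{12}(v,v)=c(m_1,m_2)\,v_1v_2$ for some continuous function $c$.

Similarly, a distribution with the given means that vanishes exactly at $(x_1,x_2,1)$ and $(x_1,x_2,-1)$ exists if $x_1m_1+x_2m_2<0$. In that case (\ref{eq:all}) reads
\[
x_1Q_1(v,v)+x_2Q_2(v,v)+x_1x_2\,c(m_1,m_2)\,v_1v_2\le0.
\]
Given $m_1$, choose $x_2=1$ and $m_2<-|m_1|$, so that both values of $x_1$ are allowed, and take $v=e_1$. This gives $Q_1=0$, and likewise $Q_2=0$. The product $v_1v_2$ takes both signs, so $c(m_1,m_2)=0$ whenever $(m_1,m_2)\ne(0,0)$, and by continuity everywhere. Hence all the forms vanish.

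\emph{The case $k\ge3$.} By the inductive hypothesis, $Q_E=0$ for $|E|<k$. Let $|D|=k$. Take a positive table of $X_D$ in which the smallest probability among the cells with $\chi_D=1$ is attained only once, and likewise for $\chi_D=-1$. Such tables are dense. By decreasing or increasing $m_D$ alone, we reach a table with the same lower order moments and exactly one empty cell $x$, where $\chi_D(x)$ has whichever sign we wish. Let the remaining variable be an independent fair sign. The joint distribution vanishes at exactly two adjacent cells. Its moments of order less than $k$ lie in $K_{k-1}$, since they agree with those of the same extension of the original table. The equation in Lemma~\ref{lem:facets}(a) has $f_E=\chi_E(x)$ for $E\subseteq D$ and $f_E=0$ otherwise. Thus (\ref{eq:all}) gives $\chi_D(x)Q_D(v,v)\le0$ for both signs of $\chi_D(x)$. Hence $Q_D=0$ at the original table and, by continuity, at every positive table. \qed

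\subsection*{Proof of Corollary~\ref{cor:imp}}

Suppose that the parameter space is a finite union of convex sets. Then so is the image of $B(\G)$, which is its intersection with an affine subspace. Let $i$ and $j$ be non-adjacent. By Theorem~\ref{thm:rigid} with $k=2$, the vector $(\theta_i,\theta_j,\theta_{ij})$ is an invertible affine function of $(\mu_i,\mu_j,\mu_{ij})$. Projecting on these coordinates, we find that the surface $\{(a,b,ab):0<a,b<1\}$ is a finite union of convex sets. If two points of this surface have their midpoint on it, then they share the value of $a$ or of $b$. So every convex subset of the surface projects into a line of the $(a,b)$-plane. Finitely many lines do not cover the unit square, which is a contradiction. \qed

\subsection*{Proof of Theorem~\ref{thm:graph}}

Suppose that the range is a finite union of convex sets. The margins of $B(\G)$ on a set of nodes form exactly the model of the induced subgraph, because a distribution in that model can be extended by independent variables. Let $W$ be a maximal complete set containing the four given nodes. By Theorem~\ref{thm:rigid}, the interactions of order at most two within $W$ are affine in $m$.

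The component containing $W$ is not complete, so some node $l\notin W$ is adjacent to a node $i\in W$. By maximality, $l$ is not adjacent to some $j\in W$. On $\{i,j,l\}$ the model is defined by $m_{jl}=m_jm_l$. The range of $(m_i,m_j,m_{ij},\theta_l,\theta_{il})$ is an affine image of the original range, and so it is a finite union of convex sets. These five quantities are coordinates on the set where the tables of $(X_i,X_j)$ and $(X_i,X_l)$ are positive.

The distribution $P(s)=(2-s_is_j-s_is_l)/16$ satisfies $m_{jl}=m_jm_l$, has positive bivariate tables, and vanishes exactly where $s_i=s_j=s_l$. By Lemma~\ref{lem:facets}(a), the range coincides near the corresponding point with $\{\phi>0\}$, where
\[
\phi=1+m_{ij}+m_{il}(m_i,\theta_l,\theta_{il})+m_j\,m_l(\theta_l).
\]
The coordinate $m_{ij}$ enters linearly, so Lemma~\ref{lem:curv} makes the whole Hessian of $\phi$ negative semidefinite at that point. This is impossible, because $\partial^2\phi/\partial m_j^2=0$ while $\partial^2\phi/\partial m_j\partial\theta_l=dm_l/d\theta_l\ne0$. \qed

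\section{Details on the construction for three variables}\label{app:three}

The construction uses two known ideas. The sine transformation turns triangle inequalities into positive definiteness, as in the work of \citet{BJT} on matrix completion. A steep monotone change of scale can produce convexity, an idea that goes back to \citet{dF}. The task is to subtract $F(m_im_j)$, as independence requires, and then restore convexity up to the boundary by rescalings that each depend on a single variable.

Write $\alpha_i=\alpha(m_i)$, $r_i=r(m_i)$, $\delta_i=\min(\mu_i,1-\mu_i)$ and $\partial_i=\partial/\partial m_i$. Since $1-m_i^2\le4\delta_i$, for $N\ge256$ we have
\begin{equation}\label{eq:alpha}
\alpha_i\ge\frac{N}{256\,\delta_i^4}\ge\frac1{\delta_i},\qquad |\alpha'|\le\alpha^2 .
\end{equation}
All constants implied by $O(\cdot)$ below are absolute. In particular, they depend neither on $N$ nor on the point considered.

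\begin{lemma}\label{lem:concave}
Let $\Phi$ be a smooth function of two or three of the means $m_i$. Suppose that at some point there are numbers $w_i>0$ such that, for all $i$ and $j$,
\[
\partial_i\Phi\ge w_i^2,\qquad|\partial_i\partial_j\Phi|\le c\,\alpha_i\alpha_jw_iw_j.
\]
If $N>3c$, the Hessian of $\Phi$ with respect to the variables $\theta_i=h(m_i)$ is negative definite at that point.
\end{lemma}

\begin{proof}
Along a straight line in the variables $\theta_i$, the definition (\ref{eq:links}) gives $\ddot m_i=-N\alpha_i^2\dot m_i^2$. Hence
\[
\ddot\Phi\le c\Big(\sum_i\alpha_iw_i|\dot m_i|\Big)^2-N\sum_i\alpha_i^2w_i^2\dot m_i^2,
\]
which is negative by the Cauchy--Schwarz inequality.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:three}}

The functions (\ref{eq:three}) satisfy Definition~\ref{def:uc}. For $|D|\ge2$ we have $\theta_D=0$ if and only if $\eta_D=0$, which proves the statement about $B(\G)$. The parameter space is $\Theta_2\times\R$, where $\Theta_2$ is the image of $K_2$ under the six interactions of order at most two. It remains to prove that the open connected set $\Theta_2$ is convex.

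We use Tietze's theorem \citep[see][Part~IV]{Val}: an open connected subset of $\R^n$ is convex if every boundary point has a neighbourhood within which the set lies on one side of a hyperplane through that point.

\medskip\noindent\emph{Step 1: the image $\Omega$ of $\Lambda_2$ is convex.}
The table of $(X_i,X_j)$ is positive when $|m_i+m_j|-1<m_{ij}<1-|m_i-m_j|$. Equivalently,
\[
-r_ir_j\,\psi(m_i,-m_j)<\theta_{ij}<r_ir_j\,\psi(m_i,m_j),
\]
where
\begin{align*}
\psi(m_i,m_j)&=\cos\{\pi(m_i-m_j)/2\}-F(m_im_j)\\
&=2\sin\{\pi\mu_i(1-\mu_j)\}\sin\{\pi\mu_j(1-\mu_i)\}.
\end{align*}
So it suffices to show that $\Phi=r_ir_j\psi(m_i,\pm m_j)$ is concave in $(\theta_i,\theta_j)$.

The function $\sin(\pi t)/\{t(1-t)\}$ is smooth and positive on $[0,1]$. Hence, up to a term that is smooth on the closed square, $\log\psi$ is the sum of the logarithms of
\[
\mu_i(1-\mu_i),\qquad\mu_j(1-\mu_j),\qquad1-\mu_i(1-\mu_j),\qquad1-\mu_j(1-\mu_i).
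\]
The last two quantities are at least $\max(\delta_i,\delta_j)$. It follows that $\partial_i\log\psi=O(1/\delta_i)$, $\partial_i^2\log\psi=O(1/\delta_i^2)$ and $\partial_i\partial_j\log\psi=O\{1/(\delta_i\delta_j)\}$. These bounds are unchanged when $m_j$ is replaced by $-m_j$. By (\ref{eq:alpha}), for large $N$ we have $1\le\partial_i\log\Phi\le2\alpha_i$, $\partial_i^2\Phi=O(\alpha_i^2\Phi)$ and $\partial_i\partial_j\Phi=O(\alpha_i\alpha_j\Phi)$, and the same with $i$ and $j$ exchanged. Lemma~\ref{lem:concave}, with $w_i=w_j=\Phi^{1/2}$, shows that $\Phi$ is concave.

Since $\Theta_2\subseteq\Omega$, Tietze's condition holds at every boundary point of $\Theta_2$ that is not in $\Omega$. The other boundary points are the images of the boundary points of $K_2$ that lie in $\Lambda_2$. Fix such a point $m^\circ$, with image $\theta^\circ$.

\medskip\noindent\emph{Step 2: a function that is positive on $\Theta_2$ and zero at $\theta^\circ$.}
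By (\ref{eq:pairs}), a point of $\Lambda_2$ lies in $K_2$ if and only if the four numbers
\[
q_x=P(x)+P(-x)=\frac14\Big(1+\sum_{i<j}x_ix_jm_{ij}\Big),
\]
one for each pair of cells $\pm x$, are positive. Their sum is one. Let $A$ and $C$ be the symmetric $3\times3$ matrices with unit diagonal and off-diagonal entries $A_{ij}=F(m_{ij})$ and $C_{ij}=F(m_im_j)$. Then $A_{ij}=\cos(\pi d_{ij})$, where $d_{ij}=(1-m_{ij})/2\in(0,1)$. The trigonometric identity
\begin{multline*}
1-\cos^2a-\cos^2b-\cos^2c+2\cos a\cos b\cos c\\
=4\sin t\,\sin(t-a)\sin(t-b)\sin(t-c),\qquad t=(a+b+c)/2,
\end{multline*}
gives
\begin{equation}\label{eq:det}
\det A=4\prod_{\pm x}\sin(\pi q_x).
\end{equation}
Hence $A$ is positive definite on $K_2$, and positive semidefinite of rank two at $m^\circ$. At $m^\circ$ its adjugate is $yy^\T$ for a vector $y$ with $Ay=0$. Thus $y_1^2=1-A_{23}^2\in(0,1]$, and similarly for $y_2$ and $y_3$.

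With the constants $z_i=y_i/r(m_i^\circ)$, define on $\Omega$
\begin{equation}\label{eq:phi}
\phi=\sum_{i,j}z_iz_jr_ir_jA_{ij}=2\sum_{i<j}z_iz_j\theta_{ij}+\Phi,\qquad
\Phi=\sum_{i,j}z_iz_jr_ir_jC_{ij}.
\end{equation}
Then $\phi>0$ on $\Theta_2$, $\phi(\theta^\circ)=0$ and $\nabla\phi\ne0$. The function $\Phi$ depends only on the three means.

\medskip\noindent\emph{Step 3: two estimates at $m^\circ$.}
We claim that
\begin{gather}
y_1(Cy)_1\ge2\delta_1^4\,y_1^2,\label{eq:gain}\\
\sum_{j=2,3}y_j\,\partial_1^nC_{1j}=O(|y_1|)\qquad(n=0,1,2).\label{eq:cancel}
\end{gather}

For (\ref{eq:gain}), consider the distribution in which $X_1$ and $(X_2,X_3)$ are independent and have the same margins as at $m^\circ$. Its matrix $\tilde A$ is obtained from $A$ by replacing the first row and column with those of $C$. Since $Ay=0$, we have $y^\T\tilde Ay=2y_1(Cy)_1$. The matrix $\tilde A$ is positive definite, and minimizing the quadratic form over the last two coordinates gives
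\[
y^\T\tilde Ay\ge y_1^2\,\frac{\det\tilde A}{1-A_{23}^2}=\det\tilde A .
\]
Put $d=d_{23}=\mathrm{pr}(X_2\ne X_3)$. By independence, each $q_x$ of the new distribution lies between $\delta_1t$ and $(1-\delta_1)t$, where $t=d$ for two of them and $t=1-d$ for the other two. Hence $\sin(\pi q_x)\ge2\min(q_x,1-q_x)\ge2\delta_1t$, and (\ref{eq:det}) gives $\det\tilde A\ge64\,\delta_1^4d^2(1-d)^2$. Since $|y_1|=\sin(\pi d)\le4d(1-d)$, this proves (\ref{eq:gain}).

For (\ref{eq:cancel}), choose $\varepsilon=\pm1$ with $\varepsilon m_{23}\ge0$. The second row of $Ay=0$ is $y_2+A_{23}y_3=-A_{12}y_1$, and so
\[
|y_2+\varepsilon y_3|\le|y_1|+1-|A_{23}|\le2|y_1|.
\]
Moreover,
\[
|m_2-\varepsilon m_3|\le E|S_2-\varepsilon S_3|=1-|m_{23}|\le\cos(\pi m_{23}/2)=|y_1|.
\]
Now $\partial_1^nC_{1j}=g(m_j)$, where $g(t)=t^nF^{(n)}(m_1t)$ is odd and $g,g'=O(1)$ on $[-1,1]$. The sum in (\ref{eq:cancel}) therefore equals
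\[
(y_2+\varepsilon y_3)\,g(m_2)+\varepsilon y_3\{g(\varepsilon m_3)-g(m_2)\}=O(|y_1|).
\]

\medskip\noindent\emph{Step 4: a supporting hyperplane at $\theta^\circ$.}
Differentiate the function $\Phi$ of (\ref{eq:phi}) at $m^\circ$, where $z_ir_i=y_i$, and write $\alpha_1'=\alpha'(m_1)$. This gives
\begin{align*}
\partial_1\Phi&=2\alpha_1y_1(Cy)_1+2y_1\sum_{j=2,3}y_j\,\partial_1C_{1j},\\
\partial_1^2\Phi&=(2\alpha_1'+4\alpha_1^2)y_1^2+2y_1\sum_{j=2,3}y_j\{(\alpha_1'+\alpha_1^2)C_{1j}+2\alpha_1\partial_1C_{1j}+\partial_1^2C_{1j}\},\\
\partial_1\partial_2\Phi&=2y_1y_2(\alpha_1\alpha_2C_{12}+\alpha_1\partial_2C_{12}+\alpha_2\partial_1C_{12}+\partial_1\partial_2C_{12}).
\end{align*}
By (\ref{eq:alpha}), (\ref{eq:gain}) and (\ref{eq:cancel}),
\[
\partial_1\Phi\ge\{N/64-O(1)\}\,y_1^2,\qquad
\partial_1^2\Phi=O(\alpha_1^2y_1^2),\qquad
\partial_1\partial_2\Phi=O(\alpha_1\alpha_2|y_1y_2|),
\]
and the same holds for any permutation of the indices. For $N$ larger than an absolute constant, Lemma~\ref{lem:concave} applies with $w_i=|y_i|$. Hence $\Phi$, and with it $\phi$, is a concave function of $\theta$ on a ball around $\theta^\circ$. Every point $\theta$ of $\Theta_2$ in this ball satisfies
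\[
0<\phi(\theta)\le\nabla\phi(\theta^\circ)^\T(\theta-\theta^\circ).
\]
So Tietze's condition holds at $\theta^\circ$ as well, and $\Theta_2$ is convex. \qed

\end{document}
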